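\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\tO}{\widetilde O}

\title{Exploring with the Winner's Curse:\\
Near-Minimax Regret for Tabular Q-Learning without Confidence Bonuses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best of several noisy estimates tends to look better than it is. In Q-learning this winner's curse is usually treated as a defect, although Fox, Pakman and Tishby suggested that it also acts as a spontaneous form of optimism. We prove that it can replace confidence bonuses in tabular episodic problems with nonnegative costs. The learner keeps logarithmically many copies of each action value, updates them in rotation, and acts greedily on the best one. It injects no randomness and estimates no variances. Its only other optimism is a zero initialization and a shrinkage inversely proportional to the visit count. With $S$ states, $A$ actions, horizon $H$ and $T$ episodes, its regret is $\tO(\sqrt{H^4SAT}+H^4SA)$ for costs in $[0,1]$, and it adapts without tuning to low variance and to heavy tails. For costs in $[1,2]$, which is the standard setting up to a shift, a variant with a reference value function has regret $\tO(\sqrt{H^3SAT}+H^7S^2A)$. This is minimax optimal up to logarithms after polynomially many episodes. Examples show that the bias is what drives the exploration: averaging the copies makes the regret of the basic algorithm nearly linear.
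\end{abstract}

\section{INTRODUCTION}

An agent that learns from noisy experience can be misled into abandoning a good action. The usual protection is optimism: the designer works out how large the estimation error could be, and credits every action with a bonus of that size.

Q-learning~\cite{watkins} already contains a source of optimism. It selects the best of several noisy estimates, and the selected estimate is biased~\cite{thrun}. This winner's curse can cost a factor of the horizon in sample complexity~\cite{liq}, and many algorithms have been designed to suppress it~\cite{hasselt,fox,lan}.

While introducing one of them, G-learning, Fox, Pakman and Tishby~\cite[Section 2.4]{fox} pointed to a possible benefit. The bias is large where the estimates are uncertain, it attracts a greedy agent there, and it fades as the agent gathers data. They left this loop as a qualitative observation. Later work saw no reason to expect the bias to have the right size for exploration~\cite{uql}.

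In this paper we show that the bias has the right size, up to logarithms, once it is protected from being corrected too quickly. We list every action $K$ times, with $K$ logarithmic, and credit the samples of an action to its copies in rotation. The min operator then generates the optimism that a bonus would otherwise supply.

Our results are for tabular episodic problems. For any nonnegative costs with finite means, the regret of this algorithm is bounded in terms of the free energy of the noise, at the best temperature for the domain (Theorem~\ref{thm:basic}). The algorithm is told neither this temperature, nor the scale, nor any moment of the costs. For costs in $[1,2]$, a variance-reduced version has the minimax regret $\tO(\sqrt{H^3SAT})$ after a polynomial number of episodes (Theorem~\ref{thm:minimax}). The best previous bound that we know for model-free learning without bonuses is larger by a factor of $H$~\cite{randql,agile}. The proof rests on a new inequality, which shows that the winner's curse persists when the noise distribution depends on the past (Lemma~\ref{lem:adaptive}).

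In Section~\ref{sec:noisy} we measure the size of the curse. In Section~\ref{sec:rot} we present the algorithm and its regret, and in Section~\ref{sec:minimax} we reach the minimax rate. Section~\ref{sec:related} reviews earlier work. In Section~\ref{sec:examples} we show that exploration fails without the bias, without the rotation, or with too few copies. The main proofs are in the appendices.

\section{EXPLORING IN NOISY ENVIRONMENTS}\label{sec:noisy}

\subsection{NOTATION AND BACKGROUND}

We consider a Markov Decision Process (MDP) with $H$ disjoint layers of at most $S$ states, and $A$ actions per state. Every episode starts at a fixed state $s_1$. Choosing the pair $z=(s,a)$ in layer $h$ yields a cost $c\ge0$ with finite mean and a state $s'$ in layer $h+1$, drawn from an unknown joint distribution. Layer $H+1$ is terminal, and all value functions vanish there.

Let $V^*$ be the optimal cost-to-go. The \emph{ideal target} of $z$, its value and its gap are
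\begin{equation}
X_z=c+V^*(s'),\qquad Q^*(z)=\E X_z,\qquad \Delta(z)=Q^*(z)-V^*(s)\ge0 .
\end{equation}
Let $B>0$ be any upper bound on $Q^*$. It appears only in the analysis. If $z_h^t=(s_h^t,a_h^t)$ is the pair chosen at step $h$ of episode $t$, the regret over $T$ episodes is
\begin{equation}
R_T=\E\sum_{t,h}c_h^t-TV^*(s_1)=\E\sum_{t,h}\Delta(z_h^t).
\end{equation}
The learner knows $S,A,H,T$. We write
\begin{equation}
L=3\log(2HSAT),\qquad \nu=\sup_\pi\E_\pi\sum_{h}\sigma^2(z_h),\qquad \sigma^2(z)=\Var X_z .
\end{equation}
The letter $C$ denotes absolute constants, and $\tO$ hides powers of $L$. For costs in an interval of length 1, every algorithm has worst-case regret $\Omega(\sqrt{H^3SAT})$, provided that $S$, $A$ and $H/\log S$ are not too small and $T\ge HSA$~\cite{domingues}.

\subsection{THE SIZE OF THE CURSE}

We measure the noise of a random cost $X\ge0$ by the distance from its mean to its free energy at inverse temperature $\beta>0$,
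\begin{equation}
g_\beta(X)=\E X+\tfrac1\beta\log\E e^{-\beta X}\ge0 ,
\end{equation}
and abbreviate $g_\beta(z)=g_\beta(X_z)$.

\begin{lem}\label{lem:size}
Let $X_1,\dots,X_m$ be independent copies of $X\ge0$, with finite mean $\mu$. Let $\omega>0$, $0\le w_i\le\omega$ and $\sum_iw_i\le1-\omega$. Then
\begin{enumerate}
\item[(a)] $\sum_iw_iX_i\le\mu$ with probability at least $1/13$;
\item[(b)] for each $\beta>0$, $\sum_iw_i(\mu-X_i)\le g_\beta(X)+\omega L/\beta$ with probability at least $1-e^{-L}$.
\end{enumerate}
\end{lem}
\begin{proof}
Feige's inequality~\cite{feige} states that independent $Y_i\ge0$ with $\E Y_i\le1$ satisfy $\sum_i Y_i<1+\sum_i\E Y_i$ with probability at least $1/13$. For (a), apply it to $Y_i=w_iX_i/(\omega\mu)$; the case $\mu=0$ is trivial. For (b), Jensen's inequality gives $\E e^{(w_i/\omega)\beta(\mu-X_i)}\le e^{(w_i/\omega)\beta g_\beta(X)}$. Multiply over $i$ and apply Markov's inequality.
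\end{proof}

By (a), the smallest of $K\ge13L$ independent such estimates is at most $\mu$, except with probability $e^{-L}$. By (b), it is not much smaller than $\mu$ when the weights sum to nearly 1. The winner is therefore a lower confidence bound whose width is set by the noise itself.

\subsection{WHY THE LOOP NEEDS PROTECTION}

Lemma~\ref{lem:size} requires the samples to be allocated to the estimates regardless of their values. Greedy Q-learning does the opposite, since it always updates the winner. A lucky estimate is sampled until its luck runs out, while an unlucky one is left alone. This is the hot stove effect~\cite{denrell}, and it can remove the optimism long before the uncertainty is gone. We avoid it by letting the winner choose the action, but not the estimate that receives the sample.

\section{LEARNING WITH ROTATING UPDATES}\label{sec:rot}

\subsection{THE ALGORITHM}

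\emph{Rotating Q-learning} stores $K$ copies $Q_1(z),\dots,Q_K(z)$ for each pair, and a value $V(s)$ for each state, all initially 0. In state $s$ it chooses an action that minimizes
\begin{equation}\label{eq:winner}
Q(s,a)=\min_kQ_k(s,a),
\end{equation}
breaking ties by a fixed rule. Successive visits to $z=(s,a)$ update the copies in the cyclic order $1,2,\dots,K,1,\dots$. If the observation $(c,s')$ is the $m$-th one given to copy $k$, the update is
\begin{align}
Q_k(z)&\gets(1-\alpha_{m+1})\bigl(Q_k(z)+\alpha_m(c+V(s'))\bigr),\label{eq:update}\\
V(s)&\gets\max\bigl\{V(s),\ \min_aQ(s,a)\bigr\},\label{eq:ratchet}
\end{align}
with the learning rate $\alpha_m=\frac{H+1}{H+m}$ of~\cite{jin}.

Rule~\eqref{eq:update} is the Q-learning update with its decay applied one step early, as if the next target were 0. After $m$ updates, the $i$-th target has weight $w_{m,i}=\alpha_i\prod_{j=i+1}^{m+1}(1-\alpha_j)$, and
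\begin{equation}\label{eq:weights}
\sum_{i\le m}w_{m,i}=1-\alpha_{m+1},\qquad
w_{m,1}\le\dots\le w_{m,m}\le\alpha_{m+1},\qquad
\sum_{m\ge i}w_{m,i}\le1+\tfrac1H .
\end{equation}
The first relation follows by induction. The second follows from $w_{m,i+1}/w_{m,i}=(H+i)/i$ and $w_{m,m}=\frac m{H+m}\alpha_{m+1}$. The third follows by summing $Hw_{m,i}=(H+m+1)w_{m,i}-(H+m+2)w_{m+1,i}$ over $m$.

The algorithm is deterministic and stores $O(HSAK)$ numbers. Multiplying all costs by a positive constant does not change its actions.

\subsection{REGRET}

\begin{thm}\label{thm:basic}
Let the costs be nonnegative with finite means, and let $K=\lceil13L\rceil$. Then rotating Q-learning satisfies, for every $\beta>0$,
\begin{equation}
R_T\le e^3\E\sum_{t,h}g_\beta(z_h^t)+CH^2SAL^3\bigl(HB+\tfrac1\beta\bigr).
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:basic}. Its main difficulty is that the minimum in~\eqref{eq:winner} also favors the copy that inherited the largest error from the next layer. Bounding this error by the sum over the copies would lose a factor $K^H$. We show that the loss per layer is only $1+O(1/H)$.

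Since $\beta$ is not a parameter of the algorithm, we may choose it to suit the domain.

\begin{cor}\label{cor}
Under the assumptions of Theorem~\ref{thm:basic}:
\begin{enumerate}
\item[(a)] $R_T=\tO\bigl(\sqrt{H^2SA\nu T}+H^3SAB\bigr)$. For costs in $[0,1]$ this gives $\tO(\sqrt{H^4SAT}+H^4SA)$.
\item[(b)] If $\E X_z^p\le u^p$ for all $z$, with $1<p\le2$, then $R_T=\tO\bigl(uH(HSA)^{1-1/p}T^{1/p}+uH^3SA\bigr)$.
\item[(c)] In every fixed MDP, $R_T=o(T)$.
\end{enumerate}
\end{cor}
\begin{proof}
(a) Since $Q^*(z)-X_z\le B$, and $e^x\le1+x+x^2$ for $x\le1$,
\begin{equation}\label{eq:gvar}
g_\beta(z)\le\beta\sigma^2(z)\qquad\text{for }\beta\le1/B .
\end{equation}
Take $1/\beta=\max\{B,\sqrt{\nu T/(H^2SAL^3)}\}$.

For costs in $[0,1]$ we can take $B=H$, and we claim that $\nu\le6H^2$. Under any policy, $\E\sum_h\sigma^2(z_h)$ is the second moment of the martingale sum
\[
\sum_h\bigl(c_h+V^*(s_{h+1})-Q^*(z_h)\bigr)=\Bigl(\sum_hc_h-V^*(s_1)\Bigr)-\sum_h\Delta(z_h).
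\]
The bracket is at most $H$ in absolute value. Given the history through $z_h$, the mean of $\sum_{j\ge h}\Delta(z_j)$ is the expected remaining cost minus $V^*(s_h)$, which is at most $H$. Hence $\E(\sum_h\Delta(z_h))^2\le2H^2$, and the claim follows.

(b) From $e^{-x}\le1-x+x^p$ for $x\ge0$ we get $g_\beta\le\beta^{p-1}u^p$. Take $B=u$ and $1/\beta=u(T/(HSAL^3))^{1/p}$.

(c) By dominated convergence $g_\beta(z)\to0$ as $\beta\to0$. Take $\beta=T^{-1/2}$.
\end{proof}

In a deterministic domain $\nu=0$, and the regret is polylogarithmic in $T$.

\section{REACHING THE MINIMAX RATE}\label{sec:minimax}

Corollary~\ref{cor}(a) exceeds the lower bound by $\sqrt H$. The learning rate effectively retains only the latest $1/H$ of the samples, which inflates the noise and hence the curse. Following~\cite{zhang}, we split the target into a large part that soon stops changing and a small part that keeps changing. Only the small part needs to be forgotten.

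In this section the costs lie in $[1,2]$. Costs in $[0,1]$ are handled by adding 1, which changes neither the regret nor $\nu$.

\subsection{A REFERENCE VALUE FUNCTION}

The reference $W(s)$ is kept equal to $V(s)$ until the end of the $n_0$-th visit to $s$. Afterwards $s$ is \emph{frozen}, and $W(s)$ never changes again.

Each copy holds two numbers besides $Q_k(z)$, both initially 0. After its $m$-th observation, $M_k(z)$ is the sum of its $m$ targets $c+W(s')$ divided by $m+2$. The number $F_k(z)$ follows rule~\eqref{eq:update} with $V(s')-W(s')$ in place of $c+V(s')$.

A \emph{round} of $z$ is one full cycle of $K$ visits. At the end of each round we set
\begin{equation}
Q^{\rm ref}(z)=\min_k\bigl(M_k(z)+F_k(z)\bigr),
\end{equation}
starting from $Q^{\rm ref}=0$. For acting, and in~\eqref{eq:ratchet}, we replace~\eqref{eq:winner} by
\begin{equation}
Q(z)=\max\bigl\{\min_kQ_k(z),\ Q^{\rm ref}(z)\bigr\}.
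\end{equation}

\begin{thm}\label{thm:minimax}
There are absolute constants $C_0,C_1$ for which the following holds. Let the costs lie in $[1,2]$, and set $K=\lceil C_0L\rceil$ and $n_0=\lceil C_1H^7SAL^5\rceil$. Then rotating Q-learning with a reference satisfies
\begin{equation}
R_T\le C\sqrt{HSA(1+\nu)TL^3}+CH^7S^2AL^6 .
\end{equation}
In particular, $R_T=\tO(\sqrt{H^3SAT})$ whenever $T\ge H^{11}S^3A$.
\end{thm}

The proof is in Appendix~\ref{app:minimax}.

\subsection{THE CURSE WITH DATA-DEPENDENT TARGETS}

For Theorem~\ref{thm:basic} it suffices to compare each target with the ideal target, whose distribution is fixed. This no longer works, because $W$ depends on the data and enters $M_k$ and $F_k$ with different weights.

Lemma~\ref{lem:size}(a) has no counterpart for a single martingale. A random walk that is stopped on reaching a fixed positive level ends there with probability tending to 1. The next lemma shows that this cannot be done to all the copies at once, as long as they share the distribution of each step.

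\begin{lem}\label{lem:adaptive}
There is an absolute constant $C_0\ge13$ with the following property. Let $\xi_{i,k}\in[-1,1]$, for $i\le m$ and $k\le K$, be $\mathcal F_i$-measurable for a filtration $(\mathcal F_i)$. Suppose that, given $\mathcal F_{i-1}$, the variables $\xi_{i,1},\dots,\xi_{i,K}$ are i.i.d.\ with mean 0. If $K\ge C_0L$, then with probability at least $1-5me^{-L}$,
\begin{equation}
\min_k\sum_{i\le m}\xi_{i,k}\le\tfrac14 .
\end{equation}
\end{lem}

The common distribution may depend arbitrarily on the past of all the copies. The proof is in Appendix~\ref{app:adaptive}.

\section{RELATED WORK}\label{sec:related}

The loop between optimism and uncertainty was described in~\cite{fox}. Lan et al.~\cite{lan} give examples in which overestimation helps and others in which it hurts, and use several copies of the table to control the bias.

The closest work is that of Cassel, Levy and Mansour~\cite{cassel}. For multi-armed bandits, they split the samples of each arm into batches and act on the smallest of the slightly shrunk batch means. The source of optimism in~\eqref{eq:winner} is their device. Cassel and Rosenberg~\cite{qom} carry a quantile version of it to model-based learning in finite-horizon MDPs, with optimal variance-dependent regret. The extremes of split-sample estimates also serve as confidence limits in statistics~\cite{hulc}. We therefore claim no novelty for the idea behind Lemma~\ref{lem:size}. Our contribution is to show that this optimism suffices for model-free learning, down to the minimax rate. Here the samples are discarded, and old targets cannot be recomputed when $V$ changes. Lemmas~\ref{lem:adaptive} and~\ref{lem:prop} address the two difficulties that this creates.

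We take the learning rate and the layer-by-layer recursion from Jin et al.~\cite{jin}, who obtain $\tO(\sqrt{H^4SAT}+\sqrt{H^9S^3A^3})$ with Bernstein bonuses. The reference decomposition is from Zhang, Zhou and Ji~\cite{zhang}, who reach the minimax rate with bonuses computed from estimated variances. Li et al.~\cite{lishi} do so with a lower-order term that is smaller than ours. Theorem~\ref{thm:minimax} matches the leading term of these methods, up to logarithms, without their bonuses.

Model-free methods without bonuses have relied on injected randomness, as in bootstrapped ensembles~\cite{osband}, softmax and $\epsilon$-greedy exploration~\cite{singh}, and randomized learning rates~\cite{randql,agile}. The last of these also take the best member of an ensemble, and have regret $\tO(\sqrt{H^5SAT})$. Corollary~\ref{cor}(a) improves this leading term by $\sqrt H$, and Theorem~\ref{thm:minimax} improves it by $H$.

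The exponent $1/p$ in Corollary~\ref{cor}(b) is familiar from heavy-tailed bandits~\cite{bubeck} and MDPs~\cite{zhuang}. Those algorithms are given the order of the moment and a bound on it. We use the nonnegativity of the costs instead.

\section{EXAMPLES}\label{sec:examples}

We now change one ingredient of rotating Q-learning at a time, keeping the zero initialization and rule~\eqref{eq:update}. In each example the first state has a \emph{safe} action with a fixed cost $c_0$, and a better \emph{risky} action with a Bernoulli cost. All later costs are 0. By~\eqref{eq:weights}, the copies of the safe action never exceed $c_0$. Once the estimate of the risky action exceeds $c_0$, it is never chosen again.

\subsection{REMOVING THE BIAS}

One might suspect that the initialization and the early decay do the exploring. They do not suffice.

\begin{prop}
Replace the minimum in~\eqref{eq:winner} by the average over $k$. Then there is an MDP with costs in $[0,1]$ in which $R_T\ge T/(6144K(H+1))$ for all $T\ge256K^2(H+1)^2$.
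\end{prop}
\begin{proof}
Let $d=1/(128K(H+1))$ and $m=128K(H+1)^2$, so that $\alpha_{m+1}\le d$. Give the risky action mean $1/2$, and set $c_0=1/2+d$. After $Km$ plays its estimate is $(1-\alpha_{m+1})/2+Z$, where $Z$ is a weighted sum of independent symmetric signs. By Cauchy--Schwarz,
\[
\E Z^2=\frac1{4K}\sum_iw_{m,i}^2\ge\frac1{16Km}=8d^2 .
\]
Since $\E Z^4\le3(\E Z^2)^2$, the Paley--Zygmund inequality and symmetry give $\Pr(Z\ge2d)\ge1/24$. On this event the estimate exceeds $c_0$, so the risky action is played at most $Km\le T/2$ times. Thus $R_T\ge dT/48$.
\end{proof}

\subsection{UPDATING THE WINNER, OR USING FEW COPIES}

If each sample goes to the copy that attained the minimum, the algorithm simply treats the copies as separate actions. This is the loop in its original form, and it then needs exponentially many copies.

\begin{prop}
For every $H$ there is an MDP with costs in $[0,1]$ in which, for all $T\ge4HK$:
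\begin{enumerate}
\item[(a)] if the winning copy is updated and $K\le\frac12(10/9)^H$, then $R_T\ge T/40$;
\item[(b)] if the copies are updated in rotation, then $R_T\ge10^{-K}T/20$.
\end{enumerate}
\end{prop}
\begin{proof}
Give the risky action mean $1/10$, and set $c_0=1/5$. For $H<i\le2H$ and $r=i/(H+1)\in[1,2]$, we have $w_{i,i}\ge r/(1+r)^2\ge2/9$. A copy whose $i$-th cost is 1 therefore exceeds $c_0$ after that update.

In (a), such a copy never wins again. With probability at least $1-K(9/10)^H\ge1/2$, every risky copy is updated at most $2H$ times. In (b), with probability $10^{-K}$ all the costs of round $H+1$ equal 1, and the risky action is played at most $(H+1)K$ times. On either event the safe action, whose gap is $1/10$, is played at least $T/2$ times.
\end{proof}

By (b), a number of copies of order $\log T$ is necessary for regret of order $\sqrt T$.

\section{CONCLUSIONS}

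In tabular episodic problems with nonnegative costs, the bias of the min operator can serve as the exploration bonus. It adapts to the distribution of the noise, and with bounded costs and a reference function it attains the minimax regret up to logarithms. For this to happen, the estimate that selects an action must be decoupled from the estimate that learns from it.

We have not optimized the constants or the lower-order term of Theorem~\ref{thm:minimax}, and we do not know whether its rate extends to heavy-tailed costs. The discounted setting and function approximation also remain open.

{\small
\begin{thebibliography}{99}
\bibitem{watkins} C. Watkins and P. Dayan. Q-learning. \emph{Machine Learning}, 1992.
\bibitem{thrun} S. Thrun and A. Schwartz. Issues in using function approximation for reinforcement learning. \emph{Connectionist Models Summer School}, 1993.
\bibitem{liq} G. Li, C. Cai, Y. Chen, Y. Wei and Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. arXiv:2102.06548.
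\bibitem{hasselt} H. van Hasselt. Double Q-learning. \emph{NIPS}, 2010.
\bibitem{fox} R. Fox, A. Pakman and N. Tishby. Taming the noise in reinforcement learning via soft updates. \emph{UAI}, 2016. arXiv:1512.08562.
\bibitem{lan} Q. Lan, Y. Pan, A. Fyshe and M. White. Maxmin Q-learning: Controlling the estimation bias of Q-learning. \emph{ICLR}, 2020.
\bibitem{uql} L. Liang, Y. Xu, S. McAleer, D. Hu, A. Ihler, P. Abbeel and R. Fox. Temporal-difference value estimation via uncertainty-guided soft updates. arXiv:2110.14818.
\bibitem{randql} D. Tiapkin et al. Model-free posterior sampling via learning rate randomization. \emph{NeurIPS}, 2023.
\bibitem{agile} H. Wang, X. Xu and Y. Chi. Provably efficient and agile randomized Q-learning. Preprint, 2025.
\bibitem{domingues} O. D. Domingues, P. M\'enard, E. Kaufmann and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. \emph{ALT}, 2021.
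\bibitem{feige} U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. \emph{SIAM Journal on Computing}, 2006.
\bibitem{denrell} J. Denrell and J. G. March. Adaptation as information restriction: The hot stove effect. \emph{Organization Science}, 2001.
\bibitem{jin} C. Jin, Z. Allen-Zhu, S. Bubeck and M. I. Jordan. Is Q-learning provably efficient? \emph{NeurIPS}, 2018.
\bibitem{zhang} Z. Zhang, Y. Zhou and X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. \emph{NeurIPS}, 2020.
\bibitem{cassel} A. Cassel, O. Levy and Y. Mansour. Batch ensemble for variance dependent regret in stochastic bandits. \emph{AAAI}, 2025.
\bibitem{qom} A. Cassel and A. Rosenberg. Quantile of means: A bonus-free ensemble method for minimax optimal reinforcement learning. Preprint, 2026 (cited from memory).
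\bibitem{hulc} A. K. Kuchibhotla, S. Balakrishnan and L. Wasserman. The HulC: Confidence regions from convex hulls. \emph{Journal of the Royal Statistical Society B}, 2024.
\bibitem{lishi} G. Li, L. Shi, Y. Chen and Y. Chi. Breaking the sample complexity barrier to regret-optimal model-free reinforcement learning. arXiv:2110.04645.
\bibitem{osband} I. Osband, C. Blundell, A. Pritzel and B. Van Roy. Deep exploration via bootstrapped DQN. \emph{NIPS}, 2016.
\bibitem{singh} R. Singh, S. Chandak, E. Moulines, V. S. Borkar and N. Bambos. Regret and sample complexity of online Q-learning via concentration of stochastic approximation with time-inhomogeneous Markov chains. arXiv:2602.16274.
\bibitem{bubeck} S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. \emph{IEEE Transactions on Information Theory}, 2013.
\bibitem{zhuang} V. Zhuang and Y. Sui. No-regret reinforcement learning with heavy-tailed rewards. \emph{AISTATS}, 2021.
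\end{thebibliography}}

\appendix

\section{REGRET OF ROTATING Q-LEARNING}\label{app:basic}

\subsection{CONVENTIONS}

For each pair $z$, draw in advance an i.i.d.\ sequence of outcomes $(c,s')$, and reveal one at each visit. The run is a deterministic function of these sequences. We write $(i,k)$ for visit number $(i-1)K+k$, which is the $i$-th update of copy $k$, and $X_{i,k}$ for its ideal target. A subscript $t$ on a table denotes its value at the start of episode $t$.

Let $f_t$ be a function on states that is determined before episode $t$. If visit $(i,k)$ occurs in episode $t$, let $f_{i,k}$ be the value of $f_t$ at the observed next state, and let $\bar f_{i,k}$ be the mean of $f_t$ under the next-state distribution of $z$. Both are 0 if the visit never occurs. Then $\bar f_{i,k}$ is the conditional mean of $f_{i,k}$, given the earlier outcomes of $z$ and the sequences of all other pairs.

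Each of the two regret proofs uses events whose failure probabilities sum to at most $CHSAT^2e^{-L}$. Since $\sum_{t,h}\Delta(z_h^t)\le THB$, the failures add at most $CB$ to $R_T$. We therefore argue on the event that they all hold.

When a layer $h$ is fixed, $m_t$ is the number of rounds that $z_h^t$ completed before episode $t$. For a given pair, each value of $m_t$ occurs at most $K$ times. Hence
\begin{equation}\label{eq:count}
\sum_{t:\,z_h^t=z}\frac1{m_t+1}\le KL,\qquad \sum_t\alpha_{m_t+1}\le2HSAKL .
\end{equation}

Let $q=(1+1/H)^3$. If nonnegative numbers satisfy $r_h+\Phi_h\le q\Phi_{h+1}+b_h$ with $\Phi_{H+1}=0$, then unrolling the recursion gives
\begin{equation}\label{eq:unroll}
\sum_hr_h\le e^3\sum_hb_h,\qquad \max_h\Phi_h\le e^3\sum_hb_h .
\end{equation}

Finally, let $Z_i\in[0,B]$ be adapted, with conditional means $\bar Z_i$. Let $w_i\in[0,\omega]$ and $\eta\in(0,1]$ be fixed. Each of the bounds
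\begin{align}
\textstyle\sum_iw_iZ_i&\le\textstyle(1+\eta)\sum_iw_i\bar Z_i+B\omega L/\eta,\label{eq:up}\\
\textstyle\sum_iw_i\bar Z_i&\le\textstyle(1+\eta)\sum_iw_iZ_i+2B\omega L/\eta\label{eq:down}
\end{align}
fails with probability at most $e^{-L}$. Indeed, $x=\eta w_iZ_i/(B\omega)\in[0,\eta]$ satisfies $e^x\le1+(1+\eta)x$ and $e^{-x}\le1-x/(1+\eta)$, and Markov's inequality applies to the resulting exponential supermartingales.

\subsection{PROPAGATION BETWEEN LAYERS}

\begin{lem}\label{lem:prop}
Fix a layer $h$. Let $f_t$ take values in $[0,B]$, be determined before episode $t$, and be nonincreasing in $t$. Let $E_t(f)$ be the largest value of $\sum_{i\le m}w_{m,i}f_{i,k}$ for the pair $z_h^t$, over all $k$ and $m\in\{m_t,m_t+1\}$ such that copy $k$ had at least $m$ updates before episode $t$. With probability at least $1-(SAT+1)e^{-L}$,
\begin{equation}
\sum_tE_t(f)\le q\sum_tf_t(s^t_{h+1})+CH^2SABKL^2 .
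\end{equation}
\end{lem}
\begin{proof}
Fix a pair, and let $y_m=\sum_{i\le m}w_{m,i}\bar f_{i,1}$. By monotonicity, $\bar f_{i,k}\le\bar f_{i,1}$. So~\eqref{eq:up}, with $\eta=1/H$, gives for all $m$ and $k$
\[
\sum_{i\le m}w_{m,i}f_{i,k}\le(1+\tfrac1H)y_m+\alpha_{m+1}BHL .
\]
Since $y_{m+1}\le y_m+\alpha_{m+1}B$, every visit to the pair satisfies
\[
E_t(f)\le(1+\tfrac1H)y_{m_t}+3\alpha_{m_t+1}BHL .
\]
Monotonicity also gives $K\bar f_{i,1}\le\sum_k\bar f_{i-1,k}$ for $i\ge2$. By the last relation in~\eqref{eq:weights}, the sum of $y_{m_t}$ over the visits is therefore at most
\[
K(1+\tfrac1H)\sum_i\bar f_{i,1}\le(1+\tfrac1H)\Bigl(KB+\sum_{i,k}\bar f_{i,k}\Bigr).
\]
Summed over the pairs of the layer, $\sum_{i,k}\bar f_{i,k}$ is the sum over $t$ of the means of $f_t(s_{h+1}^t)$ given the history through $z_h^t$. By~\eqref{eq:down}, this is at most $(1+1/H)\sum_tf_t(s^t_{h+1})+2BHL$. The remaining terms are bounded by~\eqref{eq:count}.
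\end{proof}

For $x\ge0$ and $s$ in layer $h$, define the error in excess of an allowance of $x$ per step,
\begin{equation}
f^x_t(s)=\bigl(V^*(s)-V_t(s)-(H+1-h)x\bigr)^+ .
\end{equation}
By~\eqref{eq:ratchet}, it satisfies the assumptions of Lemma~\ref{lem:prop}. After $m$ updates of copy $k$,
\[
Q^*(z)-Q_k(z)=\alpha_{m+1}Q^*(z)+\sum_iw_{m,i}\bigl(Q^*(z)-X_{i,k}\bigr)+\sum_iw_{m,i}(V^*-V)_{i,k}.
\]
Greedy selection and~\eqref{eq:ratchet} give $V_t(s_h^t)\ge Q_t(z_h^t)\ge\min_kQ_{k,t}(z_h^t)$. Applying Lemma~\ref{lem:size}(b) to every $(z,m,k)$, we obtain for any fixed $\beta$
\begin{equation}\label{eq:basic}
Q^*(z_h^t)-V_t(s_h^t)\le(H-h)x+g_\beta(z_h^t)+\alpha_{m_t+1}\bigl(B+\tfrac L\beta\bigr)+E_t(f^x).
\end{equation}
This holds with or without the reference, and does not assume optimism.

\subsection{PROOF OF THEOREM~\ref{thm:basic}}

The copies of a pair receive disjoint, predetermined parts of its sequence. By Lemma~\ref{lem:size}(a), for each pair and each number of visits, some copy $k$ satisfies
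\begin{equation}\label{eq:lucky}
\sum_{i\le m}w_{m,i}X_{i,k}\le Q^*(z),
\end{equation}
except with probability $(12/13)^K\le e^{-L}$. Here $m$ is the number of updates of that copy.

As long as $V\le V^*$, each target is at most the ideal target, so~\eqref{eq:lucky} gives $\min_kQ_k\le Q^*$. Then~\eqref{eq:ratchet} preserves $V\le V^*$. By induction, $V_t\le V^*$ for all $t$.

The left side of~\eqref{eq:basic} therefore equals $\Delta(z_h^t)+f^0_t(s_h^t)$. Let $r_h=\sum_t\Delta(z_h^t)$ and $\Phi_h=\sum_tf_t^0(s_h^t)$. Summing~\eqref{eq:basic} with $x=0$, and using~\eqref{eq:count} and Lemma~\ref{lem:prop}, gives
\[
r_h+\Phi_h\le q\Phi_{h+1}+\sum_tg_\beta(z_h^t)+CHSAL^3\bigl(HB+\tfrac1\beta\bigr).
\]
Apply~\eqref{eq:unroll} and take expectations.\qed

\section{PROOF OF LEMMA~\ref{lem:adaptive}}\label{app:adaptive}

Let $U_k=\sum_i\xi_{i,k}$, and write $\langle\cdot\rangle$ for the average over $k$. Let $v_i\le1$ be the common conditional variance in row $i$, and let $v=\sum_iv_i$. We show that $\langle U_k\rangle$ is small, and that $\langle|U_k|\rangle$ is larger unless $v$ is small. Fix $\theta\in\{2^{-j}:0\le j<m\}$, and take $C_0\ge400$.

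\emph{The average is small.} For $0<\lambda\le1$ we have $\E[e^{\lambda\xi_{i,k}}|\mathcal F_{i-1}]\le e^{\lambda^2v_i}$. Hence $\E\exp(\lambda K\langle U_k\rangle-\lambda^2Kv)\le1$. Taking $\lambda=\theta/40$, except with probability $e^{-L}$,
\begin{equation}\label{eq:avg}
\theta\langle U_k\rangle\le\frac{\theta^2v}{40}+\frac{40L}K\le\frac{\theta^2v}{40}+\frac1{10}.
\end{equation}

\emph{The copies are spread out.} Suppose that $\theta\le1/2$. Replace row $i$ by zeros whenever $\theta^2(v_1+\dots+v_i)>4$. This is a predictable change, and it has no effect on the event $\theta^2v\le4$.

Let $\chi_i=\E[e^{\mathrm i\theta\xi_{i,1}}|\mathcal F_{i-1}]$. Then $|\chi_i|^2$ is the conditional mean of $\cos\theta(\xi_{i,1}-\xi_{i,2})$. Since $1-x^2/2\le\cos x\le1-x^2/3$ for $|x|\le1$, the retained rows satisfy $1-\theta^2v_i\le|\chi_i|^2\le1-\frac23\theta^2v_i$, and so
\begin{equation}\label{eq:chi}
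e^{-\theta^2v_i}\le|\chi_i|\le e^{-\theta^2v_i/3}.
\end{equation}
Thus $N_k=e^{\mathrm i\theta U_k}/\prod_i\chi_i$ is the final value of a complex martingale that starts at 1 and is bounded by $e^4$.

For $\zeta\in\{\pm1,\pm\mathrm i\}$, let $Y_k=\operatorname{Re}(\zeta(N_k-1))$, so that $|Y_k|\le b=e^4+1$. Let $a=1/(40b^2)$. The $K$ martingales have conditionally independent increments, so $\prod_k(1+aY_k)$ is the final value of a positive martingale with mean 1. Markov's inequality, and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, give
\[
\langle Y_k\rangle\le ab^2+\frac L{aK}\le\frac1{20}
\]
except with probability $e^{-L}$, provided that $C_0\ge40/a$. The four values of $\zeta$ together imply $|\langle N_k\rangle|\le1.1$.

If $1\le\theta^2v\le4$, then~\eqref{eq:chi} gives $|\langle e^{\mathrm i\theta U_k}\rangle|\le1.1e^{-1/3}<0.8$. Since $|1-e^{\mathrm ix}|\le|x|$, it follows that
\begin{equation}\label{eq:spread}
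\theta\langle|U_k|\rangle>1/5 .
\end{equation}

\emph{Conclusion.} Over all $\theta$ we have used at most $5m$ events. Suppose that they all hold. If $v\le4$, then~\eqref{eq:avg} with $\theta=1$ gives $\min_kU_k\le1/5$. If $4<v\le m$, some $\theta\le1/2$ in our list has $1\le\theta^2v\le4$. Then~\eqref{eq:avg} and~\eqref{eq:spread} give $\langle U_k\rangle<\langle|U_k|\rangle$, so some $U_k$ is negative.\qed

\section{PROOF OF THEOREM~\ref{thm:minimax}}\label{app:minimax}

Take $C_0$ from Lemma~\ref{lem:adaptive}, $B=2H$ and $\delta=1/(3HL)$. In layer $h$, the ideal target lies between $H+1-h$ and $2(H+1-h)$. Its range is therefore at most $\min\{H,Q^*(z)\}$, and $Q^*(z)\ge1$. Terminal states count as frozen.

\subsection{THE REFERENCE IS ACCURATE}

Let $x=\delta/(2H)$ and $\beta_0=\delta/H^3$. Hoeffding's lemma gives $g_{\beta_0}\le\beta_0H^2/8\le x$. Since $V^*(s_h^t)\le Q^*(z_h^t)$, inequality~\eqref{eq:basic} implies
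\[
f^x_t(s_h^t)\le\alpha_{m_t+1}(B+L/\beta_0)+E_t(f^x).
\]
By~\eqref{eq:count}, Lemma~\ref{lem:prop} and~\eqref{eq:unroll}, every layer satisfies
\begin{equation}\label{eq:crude}
\sum_t\bigl(V^*(s_h^t)-V_t(s_h^t)-\delta/2\bigr)^+\le\Gamma=CH^6SAL^4 .
\end{equation}
The constant does not depend on $n_0$, so we can choose $C_1$ such that $n_0\ge2\Gamma/\delta$. Restrict~\eqref{eq:crude} to the first $n_0$ visits to a state, and recall that $V$ never decreases. This shows that
\begin{equation}\label{eq:frozen}
V^*(s)-W(s)\le\delta\qquad\text{whenever $s$ is frozen.}
\end{equation}

We split the error of the reference into a small part and a transient part,
\[
D_t=\min\{\delta,(V^*-W_t)^+\},\qquad J_t=(V^*-W_t-\delta)^+ .
\]
The function $D_t$ is nonincreasing in $t$. The function $J_t$ vanishes on frozen states, and $W_t=V_t$ on all other states. So~\eqref{eq:crude} gives
\begin{equation}\label{eq:J}
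\sum_tJ_t(s_h^t)\le\Gamma .
\end{equation}

\subsection{THE WINNER IS OPTIMISTIC}

We prove $V\le V^*$ by induction on time. As before, \eqref{eq:lucky} handles $\min_kQ_k$. It remains to show that $Q^{\rm ref}(z)\le Q^*(z)$ at the end of each round $m\ge1$.

By the induction hypothesis, $W\le V\le V^*$ at all earlier times, and so $W\le V^*-D$. Also $V-W\le D$: the left side is 0 on unfrozen states, and~\eqref{eq:frozen} applies on frozen ones. Writing $u_i=(m+2)w_{m,i}\le H+1$, we get
\[
(m+2)(M_k+F_k)\le\sum_{i\le m}\bigl(X_{i,k}-D_{i,k}+u_iD_{i,k}\bigr).
\]

To make each round identically distributed, take the function $D$ as it stood at visit $(i,1)$, or zero if that visit never occurs. Let $D'_{i,k}\ge D_{i,k}$ be its value at the next state of outcome $(i,k)$, and let $Y_{i,k}=X_{i,k}+(u_i-1)D'_{i,k}$. Then
\begin{equation}\label{eq:opt}
(m+2)(M_k+F_k)\le\sum_{i\le m}Y_{i,k}+\sum_{i\le m}(D'_{i,k}-D_{i,k}).
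\end{equation}

The terms of the last sum lie in $[0,\delta]$. Their conditional means are at most $\bar D_{i,1}-\bar D_{i+1,1}$, and so add up to at most $\delta$. By~\eqref{eq:up}, with $\eta=1$ and $\delta$ in place of $B$, this sum is at most $2\delta+\delta L\le1$ for every $k$.

Let $\mathcal F_i$ be generated by the first $iK$ outcomes of $z$ and the sequences of all other pairs. Given $\mathcal F_{i-1}$, the variables $Y_{i,1},\dots,Y_{i,K}$ are i.i.d. Their mean is $\bar Y_i=Q^*(z)+(u_i-1)\bar D_{i,1}$, and their range is at most $Q^*(z)+H\delta\le2Q^*(z)$. Lemma~\ref{lem:adaptive}, applied to $(Y_{i,k}-\bar Y_i)/(2Q^*(z))$, yields a copy with
\[
\sum_{i\le m}Y_{i,k}\le\bigl(m+\tfrac12\bigr)Q^*(z)+\sum_{i\le m}(u_i-1)\bar D_{i,1}.
\]
The sequence $u_i$ is nondecreasing, and $\sum_iu_i=(m+2)m/(H+1+m)\le m$. The sequence $\bar D_{i,1}$ is nonnegative and nonincreasing. By Chebyshev's sum inequality, the last sum is at most 0.

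For this copy, the right side of~\eqref{eq:opt} is at most $(m+\frac12)Q^*(z)+1\le(m+2)Q^*(z)$. This completes the induction.

\subsection{THE OPTIMISM IS SMALL}

Fix a layer $h$ and an episode $t$. Let $z=z_h^t$ and $m=m_t$, and let $k$ be the copy that attained $Q^{\rm ref}(z)$ at the end of round $m$. By optimism, $V^*-W=D+J$ and $V^*-V=f^0$. The targets of $M_k$ thus equal $X_{i,k}-D_{i,k}-J_{i,k}$, and those of $F_k$ are at least $D_{i,k}-f^0_{i,k}$. Let $a_i=\frac1{m+2}-w_{m,i}$. Since $V_t(s_h^t)\ge Q_t^{\rm ref}(z)$,
\begin{equation}\label{eq:four}
\Delta(z)+f_t^0(s_h^t)\le
\Bigl(Q^*(z)-\frac{\sum_iX_{i,k}}{m+2}\Bigr)
+\frac{\sum_iJ_{i,k}}{m+2}
+\sum_ia_iD_{i,k}+E_t(f^0).
\end{equation}
We sum each of the four terms over $t$.

By Lemma~\ref{lem:size}(b), the first term is at most $g_\beta(z)+(2B+L/\beta)/(m+2)$. By~\eqref{eq:count}, its sum is at most $\sum_tg_\beta(z_h^t)+SAKL(2B+L/\beta)$.

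In the second term, enlarge the numerator to include all visits to $z$. By~\eqref{eq:count} and~\eqref{eq:J}, its sum is at most $KL\Gamma$.

In the third term, $|a_i|\le\alpha_{m+1}$ and $\sum_i|a_i|\le2$. The Azuma--Hoeffding inequality gives, except with probability $e^{-L}$ for each $(z,m,k)$,
\begin{align*}
\sum_ia_iD_{i,k}&\le\sum_ia_i\bar D_{i,k}+\delta\sqrt{\alpha_{m+1}L}\\
&\le\frac{\sum_i(\bar D_{i,k}-\bar D_{m,k})}{m+2}+\alpha_{m+1}\delta+\delta\sqrt{\alpha_{m+1}L}.
\end{align*}
The second line uses $\sum_iw_{m,i}\bar D_{i,k}\ge(1-\alpha_{m+1})\bar D_{m,k}$.

Let $p_t$ be the probability that $s_{h+1}^t$ is unfrozen, given the history through $z_h^t$. Each state is unfrozen for at most $n_0$ visits, so $\E\sum_tp_t\le Sn_0$. Since $D$ does not change on frozen states, $\bar D_{i,k}-\bar D_{m,k}\le\delta p_{t'}$, where $t'$ is the episode of visit $(i,k)$.

At the $n$-th visit to a pair we have $\alpha_{m_t+1}\le2HK/n$, so Cauchy--Schwarz gives $\sum_t\sqrt{\alpha_{m_t+1}}\le3\sqrt{HKSAT}$. With~\eqref{eq:count}, the third term therefore sums to at most
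\[
KL\delta\sum_tp_t+2\delta HSAKL+3\delta\sqrt{HKLSAT}.
\]

The fourth term is handled by Lemma~\ref{lem:prop}.

We now apply~\eqref{eq:unroll} to~\eqref{eq:four}, take expectations, and substitute the values of $\delta,\Gamma,K$ and $n_0$. By~\eqref{eq:gvar}, every $\beta\le1/B$ satisfies
\[
R_T\le C\Bigl(\beta\nu T+\frac{HSAL^3}\beta+\sqrt{HSAT}+H^7S^2AL^6\Bigr).
\]
Choosing $1/\beta=\max\{B,\sqrt{\nu T/(HSAL^3)}\}$ proves the bound. The last claim of the theorem follows from $\nu\le6H^2$, shown in the proof of Corollary~\ref{cor}.\qed

\end{document}
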